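# When State Constraints Destabilize Data-Based Moving Horizon Estimation: Sharp Long-Horizon Thresholds and Noise Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how state constraints that the true state satisfies affect the data-based moving horizon estimation (MHE) scheme of Wolff, Lopez and Müller. The system is linear, controllable and detectable, its inputs are unrestricted, the offline data are noise-free, and the quadratic weights are fixed. Without constraints, every prior weight gives robust global exponential stability for long horizons. With constraints, stability depends on an explicit number $\mu$, which measures how the prior weight couples stable and unstable modes. If $\mu<2$, stability holds for all closed convex constraint sets and all sufficiently long horizons. If $\mu>2$, it fails for one fixed ellipsoid at all sufficiently long horizons. For arbitrary closed sets, the threshold is $\mu=1$. For $\mu<2$, the worst-case noise gain over convex sets is unbounded as the horizon $L$ grows exactly when the system has eigenvalues both on and outside the unit circle. It is then of order $\sqrt L$, and we determine it up to a bounded additive term.

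## I. Introduction

Physical states often obey known bounds, and the ability to use them is a main reason for choosing moving horizon estimation (MHE) over a Kalman filter. When the bounds are correct, they only exclude wrong candidates, so one expects them to help.

Wolff, Lopez and Müller [1] proposed a constrained MHE scheme in which measured trajectories replace the model, by means of Willems' fundamental lemma [2]. The scheme has a fixed prior weight $\rho P$ and no process disturbance. Adapting arguments from [3], [4], they proved robust global exponential stability (RGES). Their theorem requires a small $\rho$ however long the horizon $L$ is, and its noise gain grows like $\sqrt L$. This growth is attributed to the proof technique in [1, Remark 4].

Results for related estimators suggest that both restrictions should be removable. Constrained linear MHE is nominally stable if the prior weight comes from the Kalman covariance update [5]. Long horizons suffice for undiscounted quadratic costs if the system is stabilizable through its process disturbance [6], see also [7]. Discounted costs give gains that do not deteriorate with $L$ [8], [9]. However, none of these results settles the matter for [1]. An unstable system without process disturbance is not stabilizable in the sense of [6], and discounting sends the prior weight to zero as $L$ grows. Stabilizability was recently dispensed with in [10], but for the unconstrained Kalman filter. For unconstrained MHE with a fixed weight, sufficient conditions are given in [11]. The later data-based schemes [12], [13] address noisy offline data and also come with sufficient conditions.

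We therefore ask: *can a correct state constraint do harm that no horizon repairs, and if so, exactly when?*

We give two answers. First, we find the critical prior weight above which a constraint can destroy RGES for all long horizons, both for convex and for general closed sets. Such a weight exists exactly when the stable and unstable subspaces are not $P$-orthogonal. Second, below the convex threshold, we compute the worst-case noise gain over convex sets up to a bounded term. For example, for a system with an integrator and an eigenvalue outside the unit circle, it equals
$$\sqrt{L/(4-\mu^2)}+O(1)$$
in suitable norms, with $\mu$ defined in (3). Thus neither restriction in [1] can be removed in general. Both disappear for unconstrained estimation and for forward invariant polyhedra. We are not aware of earlier results of either kind.

Section II fixes the setting, and Section III contains the results and proofs. Section IV treats an inverted pendulum with a nonnegativity constraint, and Section V concludes.

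## II. Preliminaries and Setup

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The Hankel matrix of depth $l$ of a finite sequence $u$ is $H_l(u)$. The sequence is *persistently exciting of order $l$* if $H_l(u)$ has full row rank.

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad \tilde y(t)=Cx(t)+Du(t)+v(t), \tag{1}$$
with $x(t)\in\mathbb R^n$, known unrestricted input $u$, and measurement noise $v$. Given a closed set $\mathcal X\subseteq\mathbb R^n$, a trajectory is *admissible* if $x(t)\in\mathcal X$ for all $t\ge0$. The true trajectory is always assumed to be admissible.

**Assumption 1.** $(A,B)$ is controllable and $(A,C)$ is detectable. For the horizon $L\geq2$ in use, a noise-free offline trajectory $(u^d,y^d,x^d)$ is available whose input is persistently exciting of order $L+n$.

We use the fundamental lemma with output $(y,x)$.

**Theorem 1** ([2]). *Under Assumption 1, for $1\le l\le L$, the columns of*
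$$\mathcal H_l=\begin{bmatrix}H_l(u^d)\\ H_l(y^d)\\ H_l(x^d)\end{bmatrix}$$
*span exactly the noise-free input/output/state trajectories of (1) of length $l$.*

Let $E_s$, $E_c$ and $E_u$ be the real spectral subspaces of $A$ for the eigenvalues inside, on and outside the unit circle. We decompose vectors accordingly as $x=x_s+x_c+x_u$. Negative powers of $A$ are well defined on $E_u$.

**Assumption 2.** The weights $\rho>0$, $P\succ0$ and $R\succ0$ do not depend on $L$.

For $z\in E_s$ and $\zeta\in E_u$, put
$$|z|_S^2=\rho|z|_P^2+\sum_{i\ge0}|CA^iz|_R^2,\qquad |\zeta|_U^2=\sum_{i\ge0}|CA^{-i}\zeta|_R^2 . \tag{2}$$
Both are norms, the second by detectability. The *coupling number* is
$$\mu=\max\{\rho\, z^\top P\zeta:\ z\in E_s,\ \zeta\in E_u,\ |z|_S\le1,\ |\zeta|_U\le1\}. \tag{3}$$

Throughout, $h=L-1$ and $W=\sum_{i=0}^h(CA^i)^\top RCA^i$. For $L\ge n$, let
$$\nu_L=\max\Big\{\sum_{i=0}^h|CA^iz|_R:\ z\in E_c,\ |z|_W\le1\Big\}.$$
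By the Cauchy–Schwarz inequality, $\nu_L\le\sqrt L$. Equality holds if $1$ or $-1$ is an eigenvalue of $A$, as one sees by taking an eigenvector.

## III. Data-Based MHE under State Constraints

### A. The scheme and its error recursion

At time $t$, let $k=\min(t,h)$. The prior $x^{\rm pr}$ is the initial guess $\hat x_0$ if $t\le h$, and the earlier estimate $\hat x(t-h)$ otherwise. The scheme of [1] solves
$$
\begin{aligned}
\min_{\bar x,\alpha,\sigma}\quad&\rho|\bar x(t-k)-x^{\rm pr}|_P^2+\sum_{\tau=t-k}^t|\sigma(\tau)|_R^2\\
\text{s.t.}\quad&\mathcal H_{k+1}\alpha=\begin{bmatrix}u_{[t-k,t]}\\ \tilde y_{[t-k,t]}-\sigma_{[t-k,t]}\\ \bar x_{[t-k,t]}\end{bmatrix},\qquad \bar x(t-k),\dots,\bar x(t)\in\mathcal X .
\end{aligned} \tag{4}
$$
The estimate $\hat x(t)$ is the last state of any global minimizer, and $e(t)=\hat x(t)-x(t)$.

**Definition 1** ([1]). The scheme is RGES if there are $c_1,c_2\ge1$ and $\lambda_1,\lambda_2\in(0,1)$ such that
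$$|e(t)|\le\max\Big\{c_1\lambda_1^t|\hat x_0-x(0)|,\ \max_{0\le\tau\le t}c_2\lambda_2^\tau|v(t-\tau)|\Big\}$$
for all admissible trajectories, initial guesses, noise sequences and $t\geq0$.

Consider a full window, so that $t\ge h$. Let $d=x^{\rm pr}-x(t-h)$ be the prior error, and write $v_i=v(t-h+i)$ and $\bar v=\max_{0\le i\le h}|v_i|_R$. Set
$$M=\rho P+W,\qquad b=\rho Pd+\sum_{i=0}^h(CA^i)^\top Rv_i,\qquad z^\circ=M^{-1}b .$$
By Theorem 1, the candidates in (4) are parametrized by $z=\bar x(t-h)-x(t-h)$. Up to a constant, their cost is $|z|_M^2-2b^\top z$. Hence $e(t)=A^h\hat z$, where $\hat z$ is a projection of $z^\circ$, in the norm $|\cdot|_M$, onto
$$K=\{z:\ x(t-h+i)+A^iz\in\mathcal X,\ 0\le i\le h\}.$$

Since $0\in K$, we have $|\hat z-z^\circ|_M\le|z^\circ|_M$. If $\mathcal X$ is convex, optimality gives $(z^\circ-\hat z)^\top M\hat z\ge0$, which is the same as $|2\hat z-z^\circ|_M\le|z^\circ|_M$. Therefore
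$$\hat z=\beta(z^\circ+w),\qquad |w|_M\le|z^\circ|_M, \tag{5}$$
with $\beta=1$ for closed sets and $\beta=\frac12$ for closed convex sets.

To prove RGES, it suffices to find a norm $|\cdot|_\bullet$ and constants $\lambda\in(0,1)$ and $c$ such that every full window satisfies
$$|A^h\hat z|_\bullet\le\lambda|d|_\bullet+c\bar v. \tag{6}$$
Indeed, (5) also holds for the shorter initial windows and bounds their errors linearly. Iterating (6) then gives, with $c'$ depending on $L$,
$$|e(t)|\le c'\lambda^{t/h}|\hat x_0-x(0)|+c'\sum_{\tau=0}^t\lambda^{\tau/h}|v(t-\tau)|.$$
Definition 1 follows with $\lambda_1=\lambda_2=\lambda^{1/(2h)}$.

### B. Long windows

In a long window, the three groups of modes become almost orthogonal. To express this, define
$$\|z\|_h^2=|z_s|_S^2+|z_c|_W^2+|A^hz_u|_U^2,$$
with inner product $\langle\cdot,\cdot\rangle_h$. Put $\eta=h^{-1/2}$, $\Delta=\bar v+\eta|d|$, and
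$$\phi(d)=\max_{z\in E_s,\,|z|_S\le1}\rho\, d^\top Pz,\qquad \psi(v)=\max_{z\in E_c,\,|z|_W\le1}\sum_{i=0}^hv_i^\top RCA^iz .$$
From now on, $h$ is sufficiently large. Unless stated otherwise, the required size of $h$ and the constants in $O(\cdot)$ depend only on the system, the weights and the fixed norms in use. In particular, they do not depend on $d$, $v$ or $\mathcal X$. The definitions give
$$\phi(d)\le\mu|d_u|_U+O(|d-d_u|),\qquad \psi(v)\le\nu_L\bar v. \tag{7}$$

**Lemma 1.** *Under Assumptions 1–2:*

*(a) $z^\top Mz'=\langle z,z'\rangle_h+O(\eta)\|z\|_h\|z'\|_h$ and $A^hz=A^hz_u+O(\eta)\|z\|_h$ for all $z,z'$.*

*(b) $|z^\circ|_M=\sqrt{\phi(d)^2+\psi(v)^2}+O(\Delta)=O(\Delta/\eta)$, and $A^hz^\circ=O(\Delta)$.*

*(c) If $|q|\le\kappa|q_u|$, then $\|q-q_u\|_h=O(\eta)\|q\|_h$ and $b^\top q=O(\Delta)\|q\|_h$, with constants that also depend on $\kappa$.*

*(d) If $E_c\ne\{0\}$, then $\nu_L\ge c\sqrt L$ for some $c>0$ independent of $L$.*

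**Proof:** We first show that, for some $\theta\in(0,1)$ and all $0\le i\le h$,
$$|A^iz_s|=O(\theta^i)|z_s|_S,\qquad |A^iz_u|=O(\theta^{h-i})|A^hz_u|_U,\qquad |A^iz_c|=O(\eta)|z_c|_W. \tag{8}$$
The first two bounds follow from the location of the eigenvalues. The third is an inequality of classical Nikolskii type, which we prove for completeness. Each entry of $R^{1/2}CA^iz_c$ has the form
$$f(i)=\sum_\omega\sum_{l=0}^{n-1}c_{\omega l}(i/h)^l\omega^i,$$
where $\omega$ runs over the distinct eigenvalues of modulus one. The normalized Gram matrix of these functions has the entries $h^{-1}\sum_{i=0}^h(i/h)^{l+l'}(\omega\bar\omega')^i$. They tend to $1/(l+l'+1)$ if $\omega=\omega'$, and to zero otherwise, by summation by parts. The limit matrix is positive definite, so $c_{\omega l}=O(\eta)|z_c|_W$. Hence $|CA^iz_c|=O(\eta)|z_c|_W$ for $0\le i\le h+n$. Since $(A,C)$ is observable on $E_c$, (8) follows.

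(a) By (8), we have $z=z_s+O(\eta)\|z\|_h$, which takes care of the term $\rho z^\top Pz'$. Now expand $z^\top Wz'$ into its nine terms. Relative to $\|z\|_h\|z'\|_h$, the mixed terms are $O(\eta)$ or $O(h\theta^h)$. The stable and unstable diagonal terms differ from the corresponding series in (2) by $O(\theta^{2h})$. This proves the first claim. The second is (8) with $i=h$.

(b) Again by (8),
$$b^\top z=\rho\, d^\top Pz_s+\sum_{i=0}^hv_i^\top RCA^iz_c+O(\Delta)\|z\|_h. \tag{9}$$
The first two terms form a functional whose norm with respect to $\|\cdot\|_h$ is $\sqrt{\phi^2+\psi^2}=O(|d|+\sqrt L\bar v)=O(\Delta/\eta)$. Since $|z^\circ|_M=\max_{z\neq0} b^\top z/|z|_M$, the first claim follows from (a). Next, (a) and (9) give
$$\|z_u^\circ\|_h^2=\langle z^\circ,z^\circ_u\rangle_h=b^\top z_u^\circ+O(\eta)\|z^\circ\|_h\|z^\circ_u\|_h=O(\Delta)\|z^\circ_u\|_h .$$
Thus $A^hz^\circ_u=O(\Delta)$, and (a) gives $A^hz^\circ=O(\Delta)$.

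(c) By (8), $|q|=O(\theta^h)\|q\|_h$. The powers of $A$ grow at most polynomially on $E_c$, so $\|q-q_u\|_h=O(h^n\theta^h)\|q\|_h$. Now bound $b^\top q_u$ by (9) and $b^\top(q-q_u)$ by (b).

(d) For $z\in E_c$ with $|z|_W=1$, (8) gives $1=\sum_i|CA^iz|_R^2\le O(\eta)\nu_L$. ∎

**Lemma 2.** *Let $z$ have the form (5), and let $d^+=A^hz$. Then*
$$|d^+_u|_U\le\beta\sqrt{\phi(d)^2+\nu_L^2\bar v^2}+O(\Delta),\qquad |d^+-d_u^+|=O(\Delta). \tag{10}$$
*If $\beta\mu<1$, there are a norm $|\cdot|_\bullet$ and $\lambda\in(0,1)$, both independent of $L$, such that*
$$|d^+|_\bullet\le\lambda|d|_\bullet+O(\sqrt L)\bar v. \tag{11}$$

**Proof:** Lemma 1 gives $d^+=\beta A^hw_u+O(\Delta)$ and $|A^hw_u|_U\le(1+O(\eta))|z^\circ|_M$. Together with Lemma 1(b) and (7), this proves (10).

Choose $\beta\mu<\lambda'<\lambda<1$ and let $|x|_\bullet=|x_u|_U+\kappa|x-x_u|$. By (7), a large enough fixed $\kappa$ ensures $\beta\phi(d)\le\lambda'|d|_\bullet$. Then (10) yields $|d^+|_\bullet\le(\lambda'+O(\eta))|d|_\bullet+O(\sqrt L)\bar v$. ∎

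### C. A worst-case constraint set

We now show that a single convex set attains (10). The mechanism is as follows. A prior error in $E_u$ pulls the start of the estimated window along $E_s$, unless these spaces are $P$-orthogonal. Without constraints, this displacement dies out. An active constraint can tie it to an unstable component, which the exact dynamics carry to the end of the window.

The first step is to construct true trajectories that touch the boundary at prescribed times with prescribed normals.

**Lemma 3.** *There are a matrix $Q\succ0$, a finite union $\mathcal Z$ of proper subspaces of $\mathbb R^n$, and state trajectories $\xi_a:\mathbb Z\to\mathbb R^n$ of (1), linear in $a\in\mathbb R^n$, with the following properties. They depend only on $(A,B)$, and $\xi_a(0)=Qa$, while $\xi_a(i)=0$ for $|i|\ge2n$. For $i\ne0$,*
$$a^\top\xi_a(i)<|a|_Q^2\quad\text{if }a\ne0,\qquad |\xi_a(i)|_{Q^{-1}}<|a|_Q\quad\text{if }a\notin\mathcal Z .$$

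**Proof:** By controllability, there is a matrix sequence $\Phi$ whose columns are state trajectories, with $\Phi(0)=I$ and $\Phi(i)=0$ for $|i|\ge n$. Put
$$f_a(j)=\Phi(j)^\top a,\qquad \xi_a(i)=\sum_j\Phi(i+j)f_a(j),\qquad Q=\sum_j\Phi(j)\Phi(j)^\top .$$
As a linear combination of shifted trajectories, $\xi_a$ is a trajectory. Moreover, $\|f_a\|_{\ell_2}=|a|_Q$, so
$$a'^\top\xi_a(i)=\langle f_{a'}(i+\cdot),f_a\rangle_{\ell_2}\le|a'|_Q|a|_Q.$$
A nonzero finitely supported sequence differs from all its nontrivial shifts. This gives the first strict inequality.

Maximizing over $a'$ gives $|\xi_a(i)|_{Q^{-1}}\le|a|_Q$. Equality requires $f_a$ to lie in the shift by $i$ of the space $V=\{f_{a'}:a'\in\mathbb R^n\}$. The vectors $a$ with this property form a subspace. For $i\neq0$ it is proper, since otherwise $V$ would be invariant under that shift, although all its elements vanish outside a fixed interval. Let $\mathcal Z$ be the union of these subspaces over $0<|i|<2n$. ∎

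We fix the ellipsoid
$$\mathcal E=\{x:|x|_{Q^{-1}}\le1\}.$$

**Lemma 4.** *Let $h\ge4n$, let $v$ be a noise sequence, and let $d_j,z_j$ satisfy $d_{j+1}=A^hz_j$ for $j\geq0$. Let $b_j$ be the vector $b$ of the window $[jh,(j+1)h]$ with prior error $d_j$, and put $a_j=b_j-Mz_j$. Suppose that*
$$a_j\notin\mathcal Z,\qquad a_j^\top z_j=0,\qquad a_{j+1}^\top d_{j+1}<0\qquad(j\ge0).$$
*Then, for $\mathcal X=\mathcal E$, there is an admissible trajectory along which the initial error $\varepsilon d_0$ and the noise $\varepsilon v$ produce*
$$\lim_{\varepsilon\downarrow0}e(jh)/\varepsilon=d_j\qquad(j\ge1).$$

**Proof:** Take $x(t)=\sum_{j\ge0}\xi_{a_j}(t-jh)/|a_j|_Q$. The summands have disjoint supports. By Lemma 3, $x(jh)$ is the boundary point of $\mathcal E$ with outer normal $a_j$, and $x(t)$ is an interior point at all other times.

Let $K_j$ be the feasible set of window $j$. As $\varepsilon\downarrow0$, the convex sets $K_j/\varepsilon$ increase. The closure $T_j$ of their union lies in the half-space $\{z:a_j^\top z\le0\}$. For small $\delta>0$, the vector $z=z_j-\delta a_j$ satisfies $a_j^\top z<0$ and $a_{j+1}^\top A^hz<0$. Thus $\varepsilon z\in K_j$ for small $\varepsilon$, and letting $\delta\downarrow0$ gives $z_j\in T_j$.

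Since $a_j^\top z_j=0$, the point $z_j$ is the $M$-projection of $M^{-1}b_j$ onto the half-space, and hence onto $T_j$. The projections onto $K_j/\varepsilon$ are nonexpansive and converge pointwise to the projection onto the tangent cone $T_j$, a standard fact [14]. After dividing each window problem by $\varepsilon$, the claim follows by induction on $j$. ∎

**Lemma 5.** *Let $n\ge2$ and let $\zeta\in E_u$ satisfy $|\zeta|_U=1$. There is a constant $c_0$ with the following property. If $|d|\le2|d_u|$ and $|z^\circ|_M>c_0\Delta$, then there is $z$ such that*
$$A^hz=\pm\tfrac12|z^\circ|_M\,\zeta+O(\Delta)$$
*for one of the signs, and $a=b-Mz$ satisfies $a\notin\mathcal Z$, $a^\top z=0$, and $a^\top d<0$ unless $d=0$.*

**Proof:** Put $r=|z^\circ|_M$. We look for $z=(z^\circ+w)/2$ with $|w|_M=r$. Then $a=(b-Mw)/2$, and $a^\top z=0$ holds automatically. Let $w_1=A^{-h}\zeta/|A^{-h}\zeta|_M$. By Lemma 1(a), $A^hw_1=(1+O(\eta))\zeta$.

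If $d=0$, take $w=rw_1$. Otherwise let $w_2=d/|d|_M$. Lemma 1(c) gives $b^\top w_2\le c_0\Delta/3$ for a constant $c_0>0$. Note that $\Delta>0$ because $r>0$. Choose the sign such that $\pm w_1^\top Mw_2\ge0$, and set
$$w'=\pm rw_1+c_0\Delta w_2,\qquad w=rw'/|w'|_M .$$
Then $r\le|w'|_M\le r+c_0\Delta\le2r$. It follows that
$$w^\top Mw_2\ge c_0\Delta/2>b^\top w_2,\qquad |w\mp rw_1|_M\le2c_0\Delta.$$
The first inequality says that $a^\top d<0$.

As $w$ ranges over the sphere $|w|_M=r$, the vector $a$ ranges over the surface of an ellipsoid. Since $n\ge2$, the set $\mathcal Z$ is nowhere dense in this surface. In both cases, an arbitrarily small change of $w$ therefore achieves $a\notin\mathcal Z$ and preserves the strict inequality. Finally, Lemma 1(a),(b) give $A^hz=\pm\frac r2A^hw_1+O(\Delta)$ and $\eta r=O(\Delta)$. ∎

### D. The stability thresholds

**Theorem 2** (Critical prior weight). *Suppose Assumptions 1–2 hold. There is $T$, depending only on the system and the weights, such that the following statements hold for every $L\ge T$.*

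*(a) If $\mu<2$, the scheme (4) is RGES for every closed convex $\mathcal X$. If $\mu<1$, it is RGES for every closed $\mathcal X$.*

*(b) If $\mu>2$, it is not RGES for $\mathcal X=\mathcal E$. Even for $v=0$, no bound of the form $|e(t)|\le c|\hat x_0-x(0)|$ holds.*

*(c) If $\mu>2$ and $A$ is invertible, there are a half-space $\mathcal X$ and a periodic admissible trajectory, both depending on $L$, along which suitable arbitrarily small initial errors grow to a size of at least $\delta$, with $v=0$. Here $\delta>0$ and a bound on the true state are independent of $L$.*

*(d) If $\mu>1$, there are a finite set $\mathcal X\ni0$ and an initial guess, both depending on $L$, for which the error does not tend to zero although $x$, $u$ and $v$ vanish identically.*

**Proof:** (a) By (5) and (11), condition (6) holds.

(b) Here $E_s$ and $E_u$ are nontrivial, so $n\geq2$. Let $v=0$, choose $\zeta\in E_u$ with $|\zeta|_U=1$ and $\phi(\zeta)=\mu$, and fix $g\in(1,\mu/2)$. For a small enough fixed $\delta'>0$, the condition
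$$|d-\tau\zeta|\le\delta'|\tau|,\qquad\tau\ne0, \tag{12}$$
implies $|d|\le2|d_u|$ and $\phi(d)\ge(2g+\delta')|\tau|$. For such $d$ we have $\Delta=O(\eta)|\tau|$, so Lemma 1(b) gives $|z^\circ|_M\ge2g|\tau|>c_0\Delta$. Lemma 5 now provides $z$ with
$$A^hz=\tau^+\zeta+O(\eta)|\tau|,\qquad|\tau^+|\ge g|\tau| .$$
For large $h$, the pair $(A^hz,\tau^+)$ again satisfies (12). Starting from $d_0=\zeta$, we obtain sequences as in Lemma 4 with $|d_j|\to\infty$. A bound as in (b) would imply $|d_j|\le c|d_0|$ for all $j$, a contradiction.

For (c) and (d), let $(z^\star,\zeta)$ attain the maximum in (3), and put $z=z^\star+A^{-h}\zeta$. As $L\to\infty$, we have $z\to z^\star$ and $A^hz\to\zeta$, while $|z|_M^2\to2$ by Lemma 1(a). Hence
$$g_L:=\frac{\rho\, z^\top PA^hz}{|z|_M^2}\longrightarrow\frac\mu2 .$$

(c) Now $g_L>1$ for large $L$. Let $d=A^hz/g_L$ and $b=\rho Pd$, so that $(b-Mz)^\top z=0$. We have $b\ne Mz$, because $A^hz\to\zeta$ whereas $A^hz^\circ\to0$. Let $a$ be the positive multiple of $A^{-\top}(b-Mz)$ with $|a|_Q=1$, and take
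$$\mathcal X=\{x:a^\top x\le1\},\qquad x(t)=\sum_{j\in\mathbb Z}\xi_a(t-1-jh).$$
This trajectory is bounded uniformly in $L$. In each window $[jh,(j+1)h]$, the constraint at $i=1$ reads $(b-Mz)^\top z'\le0$. By Lemma 3 and compactness of $\{|a|_Q=1\}$, the slack of all other constraints has a positive lower bound independent of $L$.

For the prior error $sd$ with $s>0$, the minimizer under the constraint at $i=1$ alone is $sz$. By (8), $|A^iz|=O(1)$ for $0\le i\le h$. Therefore $sz$ satisfies the remaining constraints whenever $s\le s_0$, with $s_0>0$ independent of $L$. The next prior error is then $sA^hz=g_Lsd$. Starting from $\varepsilon d$, the error is thus multiplied by $g_L$ in each window until its norm exceeds $s_0|d|$. Since $|d|\to2|\zeta|/\mu$, the claim follows.

(d) Now $g_L>\frac12$ for large $L$. Let $\mathcal X=\{0,z,Az,\dots,A^hz\}$. The orbit of $z$ is unbounded, so $A^{h+1}z\notin\mathcal X$. Along the zero trajectory, every full window therefore has $K=\{0,z\}$. For the prior error $A^hz$, the cost of $z$ minus the cost of $0$ is $(1-2g_L)|z|_M^2<0$. Thus $\hat x_0=A^hz$ gives $e(jh)=A^hz\neq0$ for all $j\ge1$. ∎

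**Remark 1** (Dependence on $\rho$). If $E_s$ and $E_u$ are $P$-orthogonal, then $\mu=0$ for all $\rho$. Otherwise, (2) and (3) show that $\mu^2/\rho$ is positive, bounded and nondecreasing in $\rho$, while $\mu/\rho$ is nonincreasing. Hence $\mu$ increases continuously and strictly from $0$ to $\infty$. The critical weights $\rho_1$ and $\rho_2$, at which $\mu=1$ and $\mu=2$, are unique and satisfy $2\rho_1\le\rho_2\le4\rho_1$. Theorem 2 does not decide what happens exactly at the respective threshold.

**Remark 2** (Tuning). Let $V_s$ and $V_u$ be basis matrices of $E_s$ and $E_u$, and let $S$ and $U$ represent the forms (2) in these bases. Then $\mu<2$ is equivalent to
$$\begin{bmatrix}S&\rho V_s^\top PV_u\\ \rho V_u^\top PV_s&4U\end{bmatrix}\succ0,$$
which is a linear matrix inequality in $(\rho P,R)$. It can be checked from the offline data, since these determine $A$ and $C$. The choice $|x|_P^2=|x_u|^2+|x-x_u|^2$ gives $\mu=0$. With this choice, every $\rho$ gives RGES for all closed sets once the horizon is long enough.

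### E. The noise gain

Fix any norm $|\cdot|_*$ on $\mathbb R^n$ that agrees with $|\cdot|_U$ on $E_u$, and let $\|v\|_R=\sup_t|v(t)|_R$.

**Definition 2.** For closed convex $\mathcal X$, the *noise gain* is
$$G_L(\mathcal X)=\limsup_{t\to\infty}\ \sup\frac{|e(t)|_*}{\|v\|_R},$$
where the supremum is over all admissible trajectories and bounded nonzero noise sequences, with $\hat x_0=x(0)$.

Up to a factor independent of $L$, this gain is a lower bound for every valid constant $c_2$ in Definition 1.

**Theorem 3** (Worst-case noise gain). *Suppose Assumptions 1–2 hold and $\mu<2$. Take suprema over all closed convex $\mathcal X$, and let $L\to\infty$.*

*(a) If $E_c=\{0\}$ or $E_u=\{0\}$, then $\sup_{\mathcal X}G_L(\mathcal X)=O(1)$.*

*(b) Otherwise, both $\sup_{\mathcal X}G_L(\mathcal X)$ and $G_L(\mathcal E)$ equal*
$$\frac{\nu_L}{\sqrt{4-\mu^2}}+O(1),$$
*which is of exact order $\sqrt L$.*

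**Proof:** The function $F(s)=\frac12\sqrt{\mu^2s^2+\nu_L^2}$ is nondecreasing on $[0,\infty)$. It has Lipschitz constant $\mu/2<1$ and fixed point $s_L=\nu_L/\sqrt{4-\mu^2}$. Hence $s\le F(s)+O(1)$ implies $s\le s_L+O(1)$, and $s\ge F(s)-O(1)$ implies $s\ge s_L-O(1)$.

*Upper bounds.* By (11), $|e(t)|=O(\sqrt L)\|v\|_R$ after a transient whose length is independent of the trajectory, the noise and $\mathcal X$. In all later windows $\Delta=O(\|v\|_R)$, so (10) gives $|e(t)-e_u(t)|=O(\|v\|_R)$. Let
$$s=\limsup_{t\to\infty}\ \sup|e_u(t)|_U/\|v\|_R,$$
which is finite. Then $G_L(\mathcal X)\le s+O(1)$. By (7) and (10), $s\le F(s)+O(1)$, and thus $s\le s_L+O(1)$. This is the upper bound in (b). It also proves (a), because $s=0$ if $E_u=\{0\}$ and $s_L=0$ if $E_c=\{0\}$.

*Lower bound.* In case (b) we have $n\geq2$. Let $q\in E_c$ attain the maximum defining $\nu_L$. For $0\le i<h$, set $v(i)=CA^iq/|CA^iq|_R$, with $0/0=0$, and extend $v$ with period $h$. Then $\|v\|_R=1$. Since $|CA^hq|_R\le1$, every window $[jh,(j+1)h]$ has $\psi(v)\ge\nu_L-2$. Choose $\zeta\in E_u$ with $|\zeta|_U=1$ and $\phi(\zeta)=\mu$.

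Starting from $d_0=0$, we apply Lemma 5 repeatedly and put $d_{j+1}=A^hz_j$. We check by induction that this is possible. All vectors $z_i$ constructed before step $j$ have the form (5) with $\beta=\frac12$. Hence (11) gives $|d_j|=O(\sqrt L)$ uniformly in $j$, and so $\Delta=O(1)$. By Lemma 1(b),
$$\tau_{j+1}:=\tfrac12|z_j^\circ|_M\ge\tfrac12\sqrt{\phi(d_j)^2+\nu_L^2}-O(1). \tag{13}$$
By Lemma 1(d), this is at least of order $\sqrt L$. Thus Lemma 5 applies and gives $d_{j+1}=\pm\tau_{j+1}\zeta+O(1)$. In particular $|d_{j+1}|\le2|(d_{j+1})_u|$, as the next step requires.

For $j\geq1$ we have $\phi(d_j)\ge\mu\tau_j-O(1)$, so (13) yields $\tau_{j+1}\ge F(\tau_j)-O(1)$. Therefore $\liminf_j\tau_j\ge s_L-O(1)$. Finally, Lemma 4 gives
$$G_L(\mathcal E)\ge\limsup_{j\to\infty}|d_j|_*\ge s_L-O(1).\qquad∎$$

**Remark 3.** Theorem 3 applies to arbitrarily small fixed $\rho$. Hence no proof technique can improve the order $\sqrt L$ of the gain in [1, Theorem 2] in general. The lower bound uses arbitrarily small noise, so it remains valid if the noise is confined to a neighborhood of the origin.

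The examples above use inputs that steer the true state to the boundary and back. For a fixed polyhedron that is invariant under the applied inputs, both effects disappear. This covers $\mathcal X=\mathbb R^n$, and also the nonnegative orthant for positive systems with nonnegative inputs.

**Proposition 1.** *Suppose Assumptions 1–2 hold. Fix a polyhedron $\mathcal X=\{x:\Lambda x\le\ell\}$, and consider only inputs with $A\mathcal X+Bu(t)\subseteq\mathcal X$ for all $t$. Then, whatever the value of $\mu$, the scheme is RGES for all sufficiently large $L$, and its noise gain is $O(1)$. The constants and the required horizon may depend on $\Lambda$.*

**Proof:** By invariance, $K=\{z:\Lambda z\le\ell-\Lambda x(t-h)\}$. Hoffman's theorem [15] bounds the distance from a point to a nonempty polyhedron by a constant times the violation of its defining inequalities, with a constant independent of their right-hand sides. We apply it to $\{z\in K:z_u=0\}$, which contains $0$. This gives $z'\in K$ such that $q=\hat z-z'$ satisfies $q_u=\hat z_u$ and $|q|\le\kappa|q_u|$, with $\kappa$ depending only on $\Lambda$ and $A$.

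Optimality of $\hat z$ gives $\hat z^\top Mq\le b^\top q$. By (5) and Lemma 1(b), $\|\hat z\|_h=O(\Delta/\eta)$. Lemma 1(a),(c) now yield
$$\|q_u\|_h^2=\langle\hat z,q_u\rangle_h=\hat z^\top Mq+O(\Delta)\|q\|_h\le O(\Delta)\|q_u\|_h .$$
Thus $A^h\hat z_u=O(\Delta)$, and Lemma 1(a) gives $|A^h\hat z|=O(\eta|d|+\bar v)$. For large $L$, this is (6) with $\lambda=\frac12$ and $c$ independent of $L$. Both claims follow. ∎

## IV. Numerical Example

Instability also occurs for a fixed nonnegativity constraint and short horizons. Sampling the linearized inverted pendulum $\ddot\vartheta=25(\vartheta+u)$ with period $(\ln2)/5$ gives
$$A=\begin{bmatrix}5/4&3/20\\15/4&5/4\end{bmatrix},\qquad B=\begin{bmatrix}1/4\\15/4\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad D=0 .$$
The eigenvalues are $\frac12$ and $2$, with eigenvectors $r_s=(1,-5)^\top$ and $r_u=(1,5)^\top$. For $P=I$ and $R=1$,
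$$\mu^2=\frac{648\rho^2}{39\rho+2},\qquad \rho_2\approx0.284 .$$
We take $\rho=1$, so that $\mu\approx3.98$. Up to a common factor, these are the weights of the first simulation in [1]. Let $\mathcal X=\{x:x_1\ge0\}$ and $v=0$. We show that the scheme is unstable for **every** $L\ge5$.

Let $k=\lfloor h/2\rfloor-1\ge1$. The state trajectories are exactly the solutions of $x_2(t+1)+x_2(t)=15(x_1(t+1)-x_1(t))$. An admissible one is
$$x_1(t)=1-\cos\frac{2\pi(t-k)}h,\qquad x_2(t)=15\tan\frac\pi h\,\sin\frac{2\pi(t-k)}h .$$
In each window $[jh,(j+1)h]$, it touches the boundary only at $i=k$.

Put $\gamma=2^{h-2k}\in\{4,8\}$ and $z=4^{-k}r_u-r_s$. Then $CA^iz=\gamma2^{i-h}-2^{-i}$, which vanishes at $i=k$. Using $|r_s|^2=|r_u|^2=26$ and $r_s^\top r_u=-24$, we obtain
$$g:=\frac{z^\top A^hz}{|z|_M^2}\ge\frac{24\gamma}{41+4\gamma^2/3}>\frac32 .$$
Let $d=A^hz/g$. The vector $Mz-d$ is orthogonal to $z$, so it is a multiple of $(CA^k)^\top$. The multiple is positive, because $CA^kr_u>0$ and
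$$r_u^\top Mz\ge23-h+\tfrac54\gamma2^h\ge19+20\gamma>1+18\gamma\ge r_u^\top d .$$
Hence $z$ is the minimizer for the prior error $d$ under the constraint at $i=k$. A small initial error $\varepsilon d$ therefore gives
$$e(jh)=\varepsilon g^jd$$
until another constraint becomes active, which happens at an error level independent of $\varepsilon$. If the true angle $x_1(t)$ is multiplied by $g^{t/h}$, with $x_2$ adjusted accordingly, no other constraint becomes active for small $\varepsilon$, and the error diverges.

For the horizon $L=5$ used in [1], we have $g=31744/15301\approx2.07$. Without the constraint, the error evolves from window to window by the matrix $A^4M^{-1}$, whose eigenvalues are approximately $0.46$ and $0.02$. Adding the true statement $x_1\ge0$ thus turns an error that halves in each window into one that doubles. The weight $P=\operatorname{diag}(25,1)$ gives $\mu=0$ and restores RGES for long horizons.

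## V. Conclusion

For the data-based MHE scheme of [1], state constraints can make a small prior weight necessary and can force the noise gain to grow like $\sqrt L$. The first effect comes from a coupling of stable and unstable modes. Its long-horizon threshold is $\mu=2$ over convex sets and $\mu=1$ over closed sets, and a suitable choice of $P$ removes it. The second comes from a coupling of unit-circle and unstable modes, and it persists for all fixed weights with $\mu<2$. These are worst-case statements over constraint sets and inputs. The behavior exactly at the thresholds, and the exact critical weight for a prescribed non-invariant polyhedron, remain open.

## References

[1] T. M. Wolff, V. G. Lopez, and M. A. Müller, "Data-based moving horizon estimation for linear discrete-time systems," *Proc. European Control Conference*, 2022. arXiv:2111.04979.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

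[3] M. A. Müller, "Nonlinear moving horizon estimation in the presence of bounded disturbances," *Automatica*, vol. 79, 2017.

[4] D. A. Allan and J. B. Rawlings, "Moving horizon estimation," in *Handbook of Model Predictive Control*, Birkhäuser, 2019.

[5] C. V. Rao, J. B. Rawlings, and J. H. Lee, "Constrained linear state estimation—a moving horizon approach," *Automatica*, vol. 37, 2001.

[6] D. A. Allan and J. B. Rawlings, "Robust stability of full information estimation," *SIAM J. Control Optim.*, vol. 59, 2021.

[7] W. Hu, "Generic stability implication from full information estimation to moving-horizon estimation," arXiv:2105.10125.

[8] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 2023.

[9] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

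[10] J. B. Rawlings, T. Quah, and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925, 2026.

[11] A. Alessandri, M. Baglietto, and G. Battistelli, "Receding-horizon estimation for discrete-time linear systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[12] T. M. Wolff, V. G. Lopez, and M. A. Müller, "Robust data-driven moving horizon estimation for linear discrete-time systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[13] P. Duan, J. He, Y. Lv, and G. Wen, "Data-driven moving horizon estimators for linear systems with sample complexity analysis," arXiv:2604.08328, 2026.

[14] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
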